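\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Vaff}{V_{\mathrm{aff}}}

\title{The price of affine decision rules in inverse robust convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse robust optimization fixes a budget and looks for a decision that copes with as
large a set of scenarios as possible. If some decisions may react to the data observed
so far, one has to optimize over decision rules, and it is customary to consider only
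affine ones. We ask how much this costs when the covered set may have any shape and is
measured by its volume.

Suppose that there are $m$ uncertain parameters and $n$ adjustable variables, that the
feasible pairs form a compact convex set, and let $r=1+n/m$. We prove that affine rules
lose at most a factor $O(\sqrt r\log 2r)$ in the $m$-th root of the volume, and at most
$O(\log 2r)$ if the set is centrally symmetric. The bounds depend neither on the number
of stages nor on the constraints. The factor $\sqrt r$ is necessary for all $n\le m^2$.
For a full-dimensional set with a membership oracle and known inner and outer balls,
a rule with this guarantee can be found in randomized polynomial time. As a step of the
proof, we determine the optimal order in Rudelson's inequality for sections of the
difference body in all dimensions.
\end{abstract}

\section{Introduction}

Decisions under uncertainty are seldom taken all at once. A storage unit is operated
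while demand becomes known, and a controller reacts to past disturbances. Adjustable
robust optimization \cite{BGGN} models this by decision rules, that is, functions of the
data revealed so far. Since optimizing over all such functions is usually out of reach,
most applications use affine rules. It is a basic question of the field how much is
lost in this way.

For a prescribed uncertainty set, answers are known for several classes of linear
problems. Affine rules are optimal for certain one-dimensional control problems
\cite{BIP}. In two-stage covering problems with $m$ uncertain demands they lose a
factor $O(\sqrt m)$ in cost, and the exponent is sharp \cite{BG}. For budgeted
uncertainty sets the loss is at most logarithmic \cite{EG}. Multistage bounds for
piecewise affine rules are given in \cite{TWS}. These results need a special structure
of the constraints, and beyond the one-dimensional case the bounds generally grow with
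the dimension. Recent algorithms that avoid an exponential dependence on the horizon
\cite{CCG,ZJ} minimize expected costs up to an additive error and do not address
affine rules.

Berthold, Heller and Seidel \cite{BHS} make the uncertainty set a variable. Their
inverse robust optimization problem maximizes a \emph{merit function}, such as the
volume, over the sets in a \emph{cover space} that can be handled within a given
budget. Unlike the resilience radius or the radius of robust feasibility, it allows
sets of arbitrary shape. Their decisions are static. Variable sets of a prescribed shape
have been combined with affine rules in control \cite{ZKGGL} and for inscribing
ellipsoids in projections of polytopes \cite{ZdH}. We are not aware of a general bound
on the volume that affine rules give up.

In this article, we show that a free choice of shape changes the answer. Assume that
the feasible pairs of $m$ uncertain parameters and $n$ adjustable variables form a
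compact convex set, and put $r=1+n/m$. Then the volumes $V^*$ and $\Vaff$ that can be
covered by arbitrary and by affine nonanticipative rules satisfy
\[
  (V^*)^{1/m}\le C\sqrt r\,\log(2r)\;\Vaff^{1/m}
\]
with an absolute constant $C$. For $n\le m^2$ this is sharp up to the logarithm.
The $m$-th root is the natural scale, since it is the analogue of a radius, and since
losses in volume multiply over independent subsystems. For a linear system with
equally many inputs and disturbances per step, the loss is thus an absolute constant,
whatever the horizon, the state dimension and the compact convex constraints are.
If the covered set has to be a ball or an ellipsoid, the loss can be $\sqrt m$
already for $n=m$.

The proof has two parts. For symmetric sets, we describe a nonlinear rule by Knothe's
triangular transport \cite{Knothe} and keep its linear part, which is again
nonanticipative. We control that part by two theorems of Pisier \cite{Pisier} and a
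modification of the set that goes back to Milman \cite{Milman}. To remove the symmetry,
we compare $m$-dimensional sections of a convex body $K\subseteq\R^N$ with those of
$K-K$. Rudelson \cite{Rudelson} proved that the $m$-th roots of their volumes differ by
at most $C\min\{N/m,\sqrt m\}$, and that this is exact for small $m$. We replace $N/m$
by $\sqrt{N/m}$ and show that the resulting bound is exact for all $m$ and $N$.

Section~\ref{sec:model} introduces the problem and states the main results.
Section~\ref{sec:rule} constructs the affine rule. Section~\ref{sec:comparison}
treats other cover spaces and merit functions, and Section~\ref{sec:examples} contains
the lower bound and the application to control. The algorithm is analyzed in the
appendix.

\section{The adjustable inverse robust optimization problem}\label{sec:model}

Let $u\in\mathcal U\subseteq\R^m$ be revealed in the order $u_1,\dots,u_m$. A decision
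consists of a part $x\in X$ that is fixed in advance and a part $y\in\R^n$. The variable
$y_j$ is chosen after $u_1,\dots,u_{\tau(j)}$ have been observed, where
$\tau(j)\in\{0,\dots,m\}$ is given. This includes any number of stages, with any number
of parameters per stage. A \emph{rule} is a Borel map $y:\R^m\to\R^n$ whose $j$-th
component depends only on $u_1,\dots,u_{\tau(j)}$. Given an objective $f$, a constraint
function $g$, the nominal optimal value $f^*$ and a budget $\epsilon\ge0$, put
\[
  P(x)=\{(u,y):\ u\in\mathcal U,\ f(x,y,u)\le f^*+\epsilon,\ g(x,y,u)\le0\}.
\]
With the Borel sets as cover space and the volume as merit function, the adjustable
version of the problem in \cite{BHS} reads
\begin{align*}
  (\mathcal P_{\mathrm{AIROP}})\qquad
  \sup_{x\in X,\ y(\cdot),\ W}\quad&\vol(W)\\
  \text{s.t.}\quad&(u,y(u))\in P(x)\qquad\forall u\in W.
\end{align*}

\begin{assumption}\label{ass}
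For every $x\in X$, the set $P(x)\subseteq\R^{m+n}$ is compact and convex.
\end{assumption}

Nothing is assumed about the dependence on $x$, which may for instance be integer or
be multiplied by uncertain coefficients. Products of $u$ and $y$ are in general excluded.

The problem in \cite{BHS} also demands that $W$ contains the nominal scenario $\bar u$.
To enforce this, add the requirement that $x$ and the variables with $\tau(j)=0$ can be
completed to a feasible decision for $\bar u$. This preserves Assumption~\ref{ass}.
One then uses that completion on the null set $\{u_1=\bar u_1\}$ and the given rule
elsewhere, which changes no volume. We therefore omit the nominal constraint. If it is
imposed, ``affine'' has to be read as affine outside this null set.

For a compact set $P\subseteq\R^{m+n}$, a rule $y$ \emph{covers} the set
$\{u:(u,y(u))\in P\}$. Let $V^*(P)$ and $\Vaff(P)$ be the suprema of the covered volume
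over all rules and over all affine rules. Throughout,
\[
  N=m+n,\qquad r=N/m,
\]
and $c,C,C_0$ denote positive absolute constants. The values of $c$ and $C$ may change
from line to line.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item For every compact convex set $P\subseteq\R^{m+n}$ and every $\tau$,
\[
  V^*(P)\le\big(C\sqrt r\,\log 2r\big)^m\,\Vaff(P).
\]
\item If $P$ is in addition centrally symmetric, then
$V^*(P)\le(C\log 2r)^m\,\Vaff(P)$.
\item For all $m\ge1$ and $0\le n\le m^2$ there are a convex body $P\subseteq\R^{m+n}$
and a map $\tau$ with $V^*(P)\ge(\sqrt r/6)^m\,\Vaff(P)$.
\end{enumerate}
\end{theorem}

The first two statements apply to each $P(x)$. Hence they also compare the optimal
value of $(\mathcal P_{\mathrm{AIROP}})$ with that of its affine restriction. For fixed
$x$ they are constructive.

\begin{theorem}\label{thm:alg}
Let a convex body $P\subseteq\R^N$ be given by a membership oracle, together with
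concentric balls of radii $\rho<R$ that are contained in $P$ and contain $P$,
respectively. There is a randomized algorithm that, with probability at least $2/3$,
returns an affine rule covering a volume of at least
$(C\sqrt r\log 2r)^{-m}V^*(P)$. If $P$ is centrally symmetric, the factor $\sqrt r$ can
be omitted. The number of oracle calls and real arithmetic operations is polynomial in
$N$ and $\log(R/\rho)$.
\end{theorem}

We write $\cov(A,A')$ for the least number of translates of $A'$ that cover $A$.
Although $V^*$ is not a measure, it behaves like one under coverings.

\begin{lemma}\label{lem:basic}
The function $V^*$ is monotone and invariant under translations. It satisfies
$V^*(\lambda A)=\lambda^mV^*(A)$ for $\lambda>0$, and $V^*(A)\le\cov(A,A')\,V^*(A')$
whenever $\cov(A,A')$ is finite.
\end{lemma}

\begin{proof}
Translating or dilating the graph of a rule gives the graph of a rule. If
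$A\subseteq\bigcup_i(a_i+A')$, then the set that a rule covers for $A$ lies in the union
of the sets that the same rule covers for the translates $a_i+A'$.
\end{proof}

\section{Choice of decision rule}\label{sec:rule}

We call a linear subspace $E\subseteq\R^N$ \emph{causal} if it is the graph of a linear
rule. Its translates are graphs of affine rules. For a subset $A$ of such a translate,
$|A|$ denotes the volume of its projection to the $u$-coordinates. Thus
\[
  \Vaff(P)=\sup\{|P\cap(E+a)|:\ E\text{ causal},\ a\in\R^N\}.
\]
A matrix $Z=\binom{L}{Z'}\in\R^{N\times m}$ is called \emph{causal} if
$L\in\R^{m\times m}$ is lower triangular and $Z'_{jt}=0$ for $t>\tau(j)$. If $L$ is
invertible, then $L^{-1}$ is lower triangular, so $Z'L^{-1}$ vanishes in the same
prescribed positions. In that case the range of $Z$ is a causal subspace.

\subsection{Symmetric sets}

Let $D=-D$ be compact and convex. Ellipsoids are centered at the origin and have full
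dimension in the linear span of $D$. We write $\|\cdot\|_D$ for the norm on this span
with unit ball $D$, and $\xi$ for a standard normal vector in $\R^m$. We use two results
of Pisier \cite[Theorem~2.5 and Corollary~7.16]{Pisier}.

\begin{itemize}
\item[(P1)] Let $\Ell\subseteq D\subseteq d\,\Ell$ for an ellipsoid $\Ell$. For every
square integrable map $F$ from $\R^m$ to the span of $D$, the matrix
$Z=\E[F(\xi)\xi^\top]$ satisfies
\[
  (\E\|Z\xi\|_D^2)^{1/2}\le C\log(1+d)\,(\E\|F(\xi)\|_D^2)^{1/2}.
\]
\item[(P2)] If $D$ has dimension at most $N$, there is an ellipsoid $\Ell$ such that
$\cov(D,\lambda\Ell)$ and $\cov(\Ell,\lambda D)$ are at most $\exp(CN/\lambda)$ for all
$\lambda\ge1$.
\end{itemize}

The first lemma extracts a causal matrix from an arbitrary rule.

\begin{lemma}\label{lem:linear}
Let $\Ell\subseteq D\subseteq d\,\Ell$ and $V^*(D)>0$. Then there is a causal matrix $Z$
with columns in the span of $D$ such that all $L_{tt}$ are positive and
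\[
  \det L\ge\tfrac12(2\pi e)^{-m/2}\,V^*(D),\qquad \E\|Z\xi\|_D\le C\log(1+d).
\]
\end{lemma}

\begin{proof}
Take a rule $y$ that covers a set $W$ with $\vol(W)\ge V^*(D)/2$. Let
$p_t(\cdot\mid u_1,\dots,u_{t-1})$ be the conditional densities of the uniform
distribution on $W$, and let $G_t$ be the corresponding distribution functions. With
$\phi$ and $\Phi$ denoting the standard normal density and distribution function,
define recursively
\[
  T_t(\xi)=G_t^{-1}\big(\Phi(\xi_t)\mid T_1(\xi),\dots,T_{t-1}(\xi)\big).
\]
Then $T(\xi)$ is uniform on $W$. The component $T_t$ depends only on
$\xi_1,\dots,\xi_t$ and is nondecreasing in $\xi_t$.

Fix $\xi_1,\dots,\xi_{t-1}$. For almost every $\xi_t$, the function $T_t$ is
differentiable in $\xi_t$. Since it has density $p_t$, its value is also almost surely a
point at which $G_t'=p_t\in(0,\infty)$. Differentiating $G_t(T_t)=\Phi(\xi_t)$ gives
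$p_t(T_t)\,\partial_tT_t=\phi(\xi_t)$. Multiplying over $t$, we obtain
\begin{equation}\label{eq:jac}
  \prod_{t=1}^m\partial_tT_t(\xi)=\vol(W)\prod_{t=1}^m\phi(\xi_t)
  \qquad\text{almost surely.}
\end{equation}

Put $F(\xi)=(T(\xi),y(T(\xi)))$ and $Z=\E[F(\xi)\xi^\top]$. Almost surely $F(\xi)\in D$,
so (P1) gives the bound on $\E\|Z\xi\|_D$. A component of $F$ that does not depend on
$\xi_t$ is uncorrelated with $\xi_t$. Hence $Z$ is causal.

Every bounded nondecreasing function $\theta$ satisfies
$\int s\,\theta(s)\phi(s)\,ds=\int\phi\,d\theta\ge\int\phi\,\theta'\,ds$. Therefore
$L_{tt}=\E[\xi_tT_t]\ge\E\,\partial_tT_t>0$. By Jensen's inequality and \eqref{eq:jac},
\[
  \log\det L\ge\sum_{t=1}^m\E\log\partial_tT_t
  =\log\vol(W)-\frac m2\log(2\pi e).\qedhere
\]
\end{proof}

Conversely, every such matrix yields a large section.

\begin{lemma}\label{lem:section}
Let $Z$ be causal with columns in the span of $D$, with $\det L>0$ and with
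$\E\|Z\xi\|_D\le\kappa$. Then its range $E$ satisfies
$|D\cap E|\ge\frac12(2\pi)^{m/2}(2\kappa)^{-m}\det L$.
\end{lemma}

\begin{proof}
By Markov's inequality, $\{v:\|Zv\|_D\le2\kappa\}$ has Gaussian measure at least $1/2$.
Its volume is therefore at least $\frac12(2\pi)^{m/2}$. Divide this set by $2\kappa$ and
substitute $u=Lv$.
\end{proof}

Applied directly, these lemmas lose a factor $\log N$, which grows with the horizon.
We avoid this by changing $D$ first. Call an ellipsoid $\Ell$
\emph{$\lambda$-regular} for $D$, where $\lambda\ge1$, if
\[
  \cov(D,\lambda\Ell)\le e^{C_0m}\qquad\text{and}\qquad\cov(\Ell,\lambda D)\le e^{C_0m}.
\]
Here $C_0$ is a fixed, sufficiently large constant. By (P2), an $r$-regular ellipsoid
always exists.

\begin{lemma}\label{lem:modify}
Let $\Ell$ be $\lambda$-regular for $D$, and put
$D'=(D\cap\lambda\Ell)+\lambda^{-1}\Ell$. Then
$\lambda^{-1}\Ell\subseteq D'\subseteq2\lambda\Ell$, and for every causal subspace $E$,
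\[
  V^*(D)\le C^m\,V^*(D'),\qquad |D'\cap E|\le C^m\,|D\cap E|.
\]
\end{lemma}

\begin{proof}
The inclusions are clear. If $b\in D\cap(a+\lambda\Ell)$, then
$D\cap(a+\lambda\Ell)\subseteq b+2(D\cap\lambda\Ell)$. Hence
$\cov(D,2D')\le e^{C_0m}$, and Lemma~\ref{lem:basic} gives the first inequality.

Since $D'\subseteq D+\lambda^{-1}\Ell$, we also have $\cov(D',2D)\le e^{C_0m}$. By the
Brunn--Minkowski inequality, the central section of a symmetric convex set is at least
as large as every parallel one. So each translate of $2D$ meets $E$ in a volume of at
most $2^m|D\cap E|$. This gives the second inequality.
\end{proof}

\begin{proposition}\label{prop:sym}
For every compact convex set $D=-D$ in $\R^N$ there is a causal subspace $E$ with
$V^*(D)\le(C\log2r)^m\,|D\cap E|$.
\end{proposition}

\begin{proof}
We may assume $V^*(D)>0$. Form $D'$ from an $r$-regular ellipsoid. Apply
Lemma~\ref{lem:linear} to $D'$ with $d=2r^2$, and then Lemma~\ref{lem:section}. This
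gives a causal subspace $E$ with $V^*(D')\le(C\log2r)^m|D'\cap E|$.
Lemma~\ref{lem:modify} transfers the inequality to $D$.
\end{proof}

\subsection{Sections of the difference body}

The next theorem does not involve rules. It improves the term $N/m$ in
\cite{Rudelson} to $\sqrt{N/m}$. The proof is a double counting argument in the spirit
of Rogers and Shephard \cite{RS}. The additional idea is to count several vectors at
once and to mix them by a Hadamard matrix.

\begin{theorem}\label{thm:diff}
Let $K\subseteq\R^N$ be a convex body and let $E$ be a linear subspace of dimension
$m\ge1$. Then
\[
  \vol_m\big((K-K)\cap E\big)\le\Big(8\sqrt{N/m}\Big)^m
  \max_{a\in\R^N}\vol_m\big(K\cap(E+a)\big).
\]
\end{theorem}

\begin{proof}
Denote the maximum by $S$, and put $Q=\frac12(K-K)\cap E$ and $r=N/m$. Let $J$ be the
power of two with $r\le J<2r$. Choose a Hadamard matrix $H\in\{-1,1\}^{J\times J}$, so
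that $HH^\top=JI$. For $v=(v_1,\dots,v_J)\in E^J$ define
\[
  A_i(v)=\frac1{2J}\sum_{j=1}^JH_{ij}v_j\in E,\qquad i=1,\dots,J.
\]
We estimate the volume of the compact set
\[
  \Omega=\{(v,z)\in E^J\times K:\ z+A_i(v)\in K\text{ for }i=1,\dots,J\}
\]
in two ways.

First fix $z\in K$. Each $A_i(v)$ has to lie in $(K-z)\cap E$, which has volume at most
$S$. The map $v\mapsto(A_1(v),\dots,A_J(v))$ is $(2\sqrt J)^{-1}$ times an orthogonal map
of $E^J$. Hence
\begin{equation}\label{eq:upper}
  \vol(\Omega)\le\vol_N(K)\,S^J\,(2\sqrt J)^{mJ}.
\end{equation}

Now fix $v\in Q^J$. By the definition of $Q$, there are points $b_j$ with
$b_j+v_j\in K$ and $b_j-v_j\in K$. Their mean $b=\frac1J\sum_jb_j$ lies in $K$. For every
$w\in K$, the point $z=(b+w)/2$ lies in $K$, and so does
\[
  z+A_i(v)=\frac12\cdot\frac1J\sum_{j=1}^J(b_j+H_{ij}v_j)+\frac12\,w
\]
for each $i$. So the fiber of $\Omega$ over $v$ contains a translate of $K/2$, and
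\begin{equation}\label{eq:lower}
  \vol(\Omega)\ge\vol_m(Q)^J\,2^{-N}\vol_N(K).
\end{equation}

Comparing \eqref{eq:upper} and \eqref{eq:lower} gives
$\vol_m(Q)^{1/m}\le2\cdot2^{r/J}\sqrt J\;S^{1/m}$. On $[1,2]$, the function
$s\mapsto2^{1/s}\sqrt s$ first decreases and then increases, and it equals $2$ at both
endpoints. Thus $2^{r/J}\sqrt J\le2\sqrt r$. The claim follows from $(K-K)\cap E=2Q$.
\end{proof}

\subsection{General convex sets}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
Part 2 follows from Proposition~\ref{prop:sym} after a translation. For part 1 we may
assume $V^*(P)>0$. The set $D=P-P$ contains a translate of $P$. By
Lemma~\ref{lem:basic} and Proposition~\ref{prop:sym}, there is a causal subspace $E$ with
\[
  V^*(P)\le V^*(D)\le(C\log2r)^m\,|D\cap E|.
\]
In particular $|D\cap E|>0$, so $E$ is parallel to the affine hull of $P$. We apply
Theorem~\ref{thm:diff} inside this hull, whose dimension is at most $N$. On the
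translates of $E$, the measures $|\cdot|$ and $\vol_m$ differ by one common factor.
Therefore
\begin{equation}\label{eq:translate}
  |D\cap E|\le(8\sqrt r)^m\max_a|P\cap(E+a)|\le(8\sqrt r)^m\,\Vaff(P).
\end{equation}
Together, the two displays prove part 1.
\end{proof}

Part 3 is proved in Section~\ref{sec:sharp}.

\section{Comparison to other robustness approaches}\label{sec:comparison}

\subsection{Resilience radius and prescribed shapes}

The resilience radius corresponds to a cover space of balls, see \cite{BHS}. No analogue
of Theorem~\ref{thm:main} holds for it, and passing to ellipsoids does not help. To see
this, let $n=m$ and $\tau(t)=t$, and take the familiar example
\[
  P=\Big\{(u,y):\ |u_t|\le y_t\text{ for all }t,\ \ \sum_ty_t\le1\Big\}.
\]
The rule $y_t=|u_t|$ covers the cross-polytope, which contains the centered ball of
radius $m^{-1/2}$.

Suppose that an affine rule covers $b+AB$, where $B$ is the Euclidean unit ball.
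Averaging the constraints at $b+v$ and $b-v$ shows that $y_t(b)\ge|v_t|$ for all
$v\in AB$. Hence the Euclidean norms of the rows of $A$ sum to at most $1$. By Hadamard's
inequality and the inequality of the arithmetic and geometric means,
$|\det A|^{1/m}\le1/m$. So for balls and for ellipsoids, affine rules lose a factor of at
least $\sqrt m$, although $r=2$.

In contrast, the constant rule $y_t=1/m$ covers a cube of volume $(2/m)^m$. The
cross-polytope has volume $2^m/m!\le(2e/m)^m$, so the loss over the Borel sets is at
most $e$. The dimension-free bound thus depends on the general cover spaces
proposed in \cite{BHS}.

\subsection{Probabilities as merit functions}

The volume may be replaced by any log-concave density, such as a normal one. The
parameters need not be independent.

\begin{corollary}
Let $P$ be compact and convex, and let $\mu$ have the density $e^{-\psi}$ with
$\psi:\R^m\to\R\cup\{\infty\}$ convex and lower semicontinuous. If some rule covers a set
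of measure $p$, then an affine rule covers a set of measure at least
$(C\sqrt r\log2r)^{-m}p$.
\end{corollary}

\begin{proof}
Let $\psi_0$ be the minimum of $\psi(u)$ over $(u,y)\in P$, attained at $z_0\in P$. We may
assume that it is finite. Put $P_s=\{(u,y)\in P:\psi(u)\le\psi_0+s\}$. For $s\ge m$,
convexity gives $z_0+\frac ms(P_s-z_0)\subseteq P_m$. By Lemma~\ref{lem:basic},
$V^*(P_s)\le\max\{1,(s/m)^m\}\,V^*(P_m)$ for all $s\ge0$. Integrating over the level sets
of the density, we get
\[
  p\le e^{-\psi_0}\int_0^\infty e^{-s}V^*(P_s)\,ds
  \le e^{-\psi_0}\Big(1+\frac{m!}{m^m}\Big)V^*(P_m)\le2e^{-\psi_0}V^*(P_m).
\]
The density is at least $e^{-\psi_0-m}$ on every set that is covered for $P_m$. It
remains to apply Theorem~\ref{thm:main} to $P_m$.
\end{proof}

This is again a bound per dimension. It does not say that affine rules retain a
probability close to one.

\section{Examples}\label{sec:examples}

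\subsection{Sharpness of the square root}\label{sec:sharp}

Split $u$ into blocks $u^k\in\R^{m_k}$, and attach to each block a symmetric
$m_k\times m_k$ matrix $Y^k$ of adjustable variables. Consider the convex body
\[
  P=\{(u,Y):\ Y^k\succeq u^k(u^k)^\top,\ \operatorname{tr}Y^k\le m_k\text{ for all }k\}.
\]
Each matrix entry may be chosen at any fixed time after the two corresponding
parameters have been revealed. Let $\omega_k$ be the volume of the unit ball of
$\R^{m_k}$, and put $\omega=\prod_k\omega_k$ and $\Gamma=\prod_km_k^{m_k/2}$.

\begin{proposition}\label{prop:example}
We have $V^*(P)\ge\Gamma\omega$ and $\Vaff(P)\le2^m\omega$. For $E=\R^m\times\{0\}$, we
have $|(P-P)\cap E|\ge2^m\Gamma\omega$, while $|P\cap(E+a)|\le\omega$ for all $a$.
\end{proposition}

\begin{proof}
The rule $Y^k=u^k(u^k)^\top$ covers the product of the balls of radii $\sqrt{m_k}$. It
takes the same value at $u$ and $-u$. This proves both lower bounds.

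If $Y^k\succeq0$ has trace at most $m_k$, then $\det Y^k\le1$. The ellipsoid
$\{v:vv^\top\preceq Y^k\}$ therefore has volume at most $\omega_k$. This proves the bound
for the translates of $E$.

Now let an affine rule $Y(\cdot)$ cover a set $W$ of positive volume. The set $W$ is
convex. The function $b\mapsto\vol(W\cap(2b-W))$ vanishes outside $W$ and has integral
$2^{-m}\vol(W)^2$. So there is $b\in W$ for which $W_0=\{v:b\pm v\in W\}$ has volume at
least $2^{-m}\vol(W)$. For $v\in W_0$,
\[
  Y^k(b)=\tfrac12\big(Y^k(b+v)+Y^k(b-v)\big)
  \succeq b^k(b^k)^\top+v^k(v^k)^\top\succeq v^k(v^k)^\top.
\]
Thus $\vol(W_0)\le\omega$, and $\vol(W)\le2^m\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
If $n<m$, then $\sqrt r/6<1$ and every convex body has the required property. Otherwise
put $\beta=\lfloor n/m\rfloor$, so that $r/3\le\beta\le m$. Use $\lceil m/\beta\rceil$
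blocks whose sizes differ by at most one. These sizes lie between $\beta/3$ and $\beta$.
The example has at most $m(\beta+1)/2\le n$ adjustable variables, and we add further
variables ranging over $[0,1]$ until there are $n$. Since
$\Gamma^{1/m}\ge\sqrt{\beta/3}\ge\sqrt r/3$, Proposition~\ref{prop:example} gives the
claim.
\end{proof}

For $n>m^2$ one can take a single block, which gives $\Gamma^{1/m}=\sqrt m$. We combine
these examples with Theorem~\ref{thm:diff} and with the bound $C\sqrt m$ of
\cite{Rudelson}. For $N<2m$ the lower bound below is trivial, because $(K-K)\cap E$
contains a translate of every section of $K$ parallel to $E$.

\begin{corollary}
For all $1\le m\le N$, the supremum of
\[
  \left(\frac{\vol_m((K-K)\cap E)}{\max_a\vol_m(K\cap(E+a))}\right)^{1/m}
\]
over all convex bodies $K\subseteq\R^N$ and all $m$-dimensional subspaces $E$ lies
between two absolute constant multiples of $\min\{\sqrt{N/m},\sqrt m\}$.
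\end{corollary}

\subsection{A control problem}

Consider a linear system
\[
  s_{k+1}=A_ks_k+B_ky_k+G_ku_k,\qquad k=1,\dots,h,
\]
with a given initial state, disturbances $u_k\in\R^p$ and inputs $y_k\in\R^q$. The input
$y_k$ may depend on $u_1,\dots,u_{k-1}$. The whole trajectory of states, inputs and
disturbances has to lie in a closed convex set that bounds the inputs and the
disturbances. This set may couple all time steps and may include a budget on a convex
cost.

The states are affine functions of $(u,y)$ and can be eliminated. So $m=ph$, $n=qh$ and
$r=1+q/p$. By Theorem~\ref{thm:main}, affine disturbance feedback is within a factor
\[
  C\sqrt{1+q/p}\,\log(2+2q/p)
\]
of the best nonlinear feedback in the $m$-th root of the volume of the disturbance
sequences that can be handled. The horizon, the state dimension and the system
matrices do not enter.

\section{Conclusion}

For compact convex problems in which the covered set may have any shape, the price of
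affine rules in the $m$-th root of the volume is bounded in terms of the number of
adjustable variables per uncertain parameter. For $n\le m^2$, its worst-case value lies
between $c\sqrt r$ and $C\sqrt r\log2r$. We do not know whether the logarithm is needed,
and we have not determined the exact order for symmetric sets or for $n>m^2$. The
constants inherited from (P1) and (P2) have not been made explicit.

\appendix
\section{Computing the affine rule}

The ellipsoid in (P2) is not given constructively. We replace it by the ellipsoid of
inertia, which is good enough because the parameter $\lambda$ enters only through its
logarithm. Let $B$ be the Euclidean unit ball of $\R^N$, and let $K=-K$ be a convex body
whose uniform distribution has identity covariance. We use the following results.

\begin{itemize}
\item[(A1)] For all $s>0$, $\cov(K,sB)\le\exp(CN^{3/2}/s)$ \cite[Section~3.2]{BGVV}.
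\item[(A2)] Let $v_j$ be the least volume radius of a $j$-dimensional orthogonal
projection of $K$. (The volume radius is the radius of a ball with the same volume.) For
$1\le k\le N$, the ball $B$ is covered by $2^k$ translates of
\[
  C\,\frac Nk\log\Big(e+\frac Nk\Big)\max_{1\le j\le k}\frac{2^{-k/(3j)}}{v_j}\cdot K,
\]
see \cite[Section~4]{GM}.
\item[(A3)] A log-concave probability density on $\R^j$ with identity covariance is
bounded by $C^j$. This is the slicing theorem \cite{KL}.
\item[(A4)] If a random vector $w\in\R^n$ has a log-concave density $p$, then
$\E\log(\|p\|_\infty/p(w))\le n$ \cite{BM}.
\end{itemize}

\begin{lemma}\label{lem:inertia}
The ellipsoid $\sqrt N B$ is $Cr^2$-regular for $K$.
\end{lemma}

\begin{proof}
By (A1), $\cov(K,r\sqrt NB)\le e^{Cm}$. The marginals of the uniform distribution on $K$
are log-concave with identity covariance. By (A3), every $j$-dimensional projection of
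$K$ has volume at least $C^{-j}$, so $v_j\ge c\sqrt j$. For $k=m$, the maximum in (A2) is
therefore at most $C/\sqrt m$. Hence $\sqrt NB$ is covered by $2^m$ translates of
$Cr^{3/2}\log(e+r)K$, and $r^{3/2}\log(e+r)\le Cr^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
After a translation and a dilation we have $B\subseteq P\subseteq RB$. Call a positive
number \emph{moderate} if the absolute value of its logarithm is bounded by a polynomial
in $N$ and $\log R$. For convex bodies with membership oracles and known inner and
outer balls of moderate radii, the following tasks take polynomial time. One can handle
sums and intersections, evaluate norms and minimize convex functions, up to any
moderate precision \cite[Chapter~4]{GLS}. One can also sample almost uniformly and
estimate the covariance matrix within a factor of two \cite{KLS,LV}.

\emph{Step 1: the modified body.} Put $D=P-P$. Compute a matrix $\Sigma$ that is within a
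factor of two of the covariance matrix of $D$, with probability at least $19/20$. By
Lemma~\ref{lem:inertia}, $\Ell=\sqrt N\,\Sigma^{1/2}B$ is $\lambda$-regular for $D$ with
$\lambda=Cr^2$. Form $D'$ as in Lemma~\ref{lem:modify}.

\emph{Step 2: the linear part.} Draw independent standard normal vectors
$\xi^1,\dots,\xi^q\in\R^m$, where $q=\lceil CNm\rceil$, and put
\[
  \ell(Z)=\E\|Z\xi\|_{D'},\qquad\hat\ell(Z)=\frac1q\sum_{i=1}^q\|Z\xi^i\|_{D'}.
\]
We claim that, with probability at least $19/20$,
\begin{equation}\label{eq:sample}
  \tfrac12\ell(Z)\le\hat\ell(Z)\le2\ell(Z)\qquad\text{for all }Z\in\R^{N\times m}.
\end{equation}
For $a$ in the polar of $D'$ we have
$\sqrt{2/\pi}\,\|Z^\top a\|_2=\E|a^\top Z\xi|\le\ell(Z)$. So if $\ell(Z)=1$, the map
$\xi\mapsto\|Z\xi\|_{D'}$ has Lipschitz constant at most $\sqrt{\pi/2}$. Gaussian
concentration then gives $|\hat\ell(Z)-1|\le1/8$ with probability at least
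$1-2e^{-cq}$. Take a union bound over a $1/8$-net of the unit sphere of the norm $\ell$,
which can be chosen with at most $17^{Nm}$ points. As $\hat\ell$ is a seminorm, it follows
that $5/7\le\hat\ell\le9/7$ on the whole sphere. This proves the claim.

Now solve the convex problem
\[
  \max\Big\{\sum_{t=1}^m\log L_{tt}:\ Z\text{ causal},\ \hat\ell(Z)\le1\Big\}
\]
up to an additive error of $1$. By \eqref{eq:sample}, its feasible set lies between balls
of moderate radii in the space of causal matrices. The optimal determinant is thus
moderate, and a moderate lower bound can be imposed on each $L_{tt}$ without changing
the optimum. So this step takes polynomial time.

By \eqref{eq:sample}, the matrix of Lemma~\ref{lem:linear} for $D'$ is feasible after
division by $C\log2r$. Hence the computed matrix satisfies
$\det L\ge(C\log2r)^{-m}V^*(D')$ and $\ell(Z)\le2$. By Lemmas~\ref{lem:section}
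and~\ref{lem:modify}, its range $E$ satisfies
\begin{equation}\label{eq:computed}
  V^*(P)\le V^*(D)\le(C\log2r)^m\,|D\cap E|.
\end{equation}
The subspace $E$ is the graph of $M=Z'L^{-1}$, whose entries have a moderate bound.

\emph{Step 3: the constant part.} For $w\in\R^n$, let $h(w)$ be the volume covered by the
rule $y(u)=w+Mu$. The function $h$ is log-concave by the Brunn--Minkowski inequality.
Sample a point almost uniformly from the convex body
\[
  \{(u^1,\dots,u^N,w)\in(\R^m)^N\times\R^n:\ (u^i,w+Mu^i)\in P\text{ for all }i\},
\]
which lies between centered balls of moderate radii. Under the uniform distribution,
$w$ has a density proportional to $h^N$. By (A4) and Markov's inequality,
$h(w)^N\ge e^{-20n}\max h^N$ with probability at least $19/20$. Allowing $1/20$ for the
sampling error, we obtain $h(w)\ge e^{-20}\max h$ with probability at least $9/10$. The
algorithm returns the rule $y(u)=w+Mu$.

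All three steps succeed with probability at least $2/3$. By \eqref{eq:translate}, we have
$\max h\ge(8\sqrt r)^{-m}|D\cap E|$. If $P$ is centrally symmetric, its central section
gives $\max h\ge2^{-m}|D\cap E|$. Together with \eqref{eq:computed}, this proves both
guarantees.
\end{proof}

\end{document}
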